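# DISCS, CONES AND THE JOLY TOPOLOGY ON A DUAL SPACE

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Azé and Penot that identifies the Joly topology with the dual Mosco-Beer topology on the proper weak\* lower semicontinuous convex functions on the dual of a normed space $Y$. When $Y$ is a Banach space, the theorem is obtained exactly as they state it. For arbitrary $Y$ it is obtained with the weak\* compact test sets taken to be bounded, or taken to be convex. With unrestricted test sets, we show that it holds if and only if every weak\* compact subset of $Y^*$ is bounded.

## 1. INTRODUCTION AND NOTATION

Convergence of convex functions is useful in duality theory when it passes to the conjugates. Wijsman [13] established this property in finite dimensions and Mosco [12] in reflexive Banach spaces. Beer [3] described Mosco convergence by a hit-and-miss topology and gave a shorter, geometric proof of Mosco's theorem in that setting [4]. Reflexivity cannot be dropped there, as Beer and Borwein showed [6]. Joly's topology [10], on the other hand, makes conjugation bicontinuous by construction, and the problem is to recognise it. Azé and Penot [2, Theorem 2.1], extending work of Beer and Pai [7], identified it on a dual space with the weak\* version of Beer's topology.

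Our aim is a simpler proof of this identification. The proof in [2] has three stages. Compact test sets are reduced to convex ones, by reference to an argument in [7]. An epigraph is strongly separated from a compact convex set. Finally, the slope of the separating function is controlled by choosing an approximate contact point and conjugating an inequality on a ball around it.

We separate in the predual instead, from an open cone. This shows that an epigraph misses a disc exactly when the conjugate epigraph meets a cone, and so gives a family of sets that are open in both topologies. One inclusion then follows from a finite subcover, and the other from one use of Young's inequality. There is no reduction to convex sets, no contact point and no conjugate to compute. The whole proof consists of Lemma 2.1 and Theorem 2.1.

The ingredients have precedents. Discs, meaning graphs of affine functions over balls, are the test sets of [2] and belong to the geometric approach of [4]. Lemma 2.1 is a geometric form of Fenchel duality for the Lipschitz regularisation of a convex function (see [9]); we prove it directly. Regularisation is an established tool for convergence of convex functions [1, 5, 11], and (3) below is the usual estimate for a penalty term. A related sequential duality formula, attributed to Mosco, is recalled in [8, Theorem 5.5]; its boundedness hypothesis plays the part of our set $G$. The contribution here is to apply these ideas directly to open sets, so that no convergence theorem for regularisations or epi-limits is needed.

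Throughout, $Y$ is a real normed space and $X=Y^*$. The words *open* and *bounded* refer to the norm unless stated otherwise. We write $\Gamma$ for the set of proper, convex, weak\* lower semicontinuous functions $f:X\to\mathbb R\cup\{+\infty\}$. The epigraph of a function $f$ is $E(f)=\{(x,r):f(x)\le r\}$, and the conjugate of $f\in\Gamma$ is
$$f^*(y)=\sup_{x\in X}\,\bigl(\langle x,y\rangle-f(x)\bigr),\qquad y\in Y.$$
Young's inequality $f(x)+f^*(y)\ge\langle x,y\rangle$ is immediate from this definition.

The main proof uses three textbook facts.

- Closed balls of $X$ are weak\* compact (Alaoglu).
- Two disjoint nonempty convex subsets of a normed space, one of them open, are separated by a closed hyperplane (Hahn-Banach).
- For $f\in\Gamma$, the function $f^*$ is proper and convex, and (Fenchel-Moreau)
$$f(x)=\sup_{y\in Y}\,\bigl(\langle x,y\rangle-f^*(y)\bigr),\qquad x\in X.\tag{1}$$

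DEFINITION 1.1: The *lower topology* on $\Gamma$ is generated by the sets $\{f:E(f)\cap O\ne\emptyset\}$ with $O$ open in $X\times\mathbb R$. The *Joly topology* $\tau_J$ is generated by the lower topology and the sets
$$\{f:E(f^*)\cap W\neq\emptyset\},\qquad W\text{ open in }Y\times\mathbb R.$$

DEFINITION 1.2: The *dual Mosco-Beer topology* $\tau_M^*$ is generated by the lower topology and the sets
$$\{f:E(f)\cap K=\emptyset\},\qquad K\text{ weak* compact in }X\times\mathbb R.$$
We write $\tau_b^*$ (respectively $\tau_c^*$) for the topology obtained when $K$ is also required to be bounded (respectively convex).

If $Y$ is complete, weak\* compact sets are bounded by the uniform boundedness principle, so $\tau_b^*=\tau_M^*$. In [2] the equality $\tau_J=\tau_M^*$ is asserted for every normed space. Read literally, this needs a correction, because the reduction to convex sets in [2, Lemma 1.1] does not apply to unbounded compact sets. We prove that $\tau_J=\tau_b^*=\tau_c^*$ for every normed space, and that $\tau_J=\tau_M^*$ in every case in which this equality is true.

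## 2. IDENTIFICATION OF THE TWO TOPOLOGIES

Linear functions already show that boundedness is necessary. This observation is not used in the proof of the theorem.

**Proposition 2.1.** *If $X$ contains an unbounded weak\* compact set $L$, then $\tau_J\ne\tau_M^*$.*

PROOF: Choose $x_n\in L$ with $\|x_n\|>n$, and then $y_n\in Y$ with $\|y_n\|<1/n$ and $\langle x_n,y_n\rangle=-1$. Put $f_n=\langle\cdot,y_n\rangle$ and $f=0$. Then $f_n\to f$ pointwise, while $E(f_n^*)=\{y_n\}\times[0,\infty)$ and $E(f^*)=\{0\}\times[0,\infty)$. Hence $f_n\to f$ for $\tau_J$. But the weak\* compact set $L\times\{-1\}$ misses $E(f)$ and meets every $E(f_n)$. ∎

For an example, let $Y$ be the space of finitely supported sequences with the $\ell^2$ norm. Then $ne_n\to0$ weak\* in $X=\ell^2$, so one may take $L=\{0\}\cup\{ne_n:n\ge1\}$.

We turn to the main proof. For $z\in Y$, $s\in\mathbb R$ and $R>0$, consider the *disc* and the *cone*
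$$D=\{(x,\langle x,z\rangle-s):\|x\|\le R\}\subset X\times\mathbb R,\qquad C=\{(y,t):t+R\|y-z\|<s\}\subset Y\times\mathbb R.$$
The disc is bounded, convex and weak\* compact. The cone is convex and open.

**Lemma 2.1.** *For $h\in\Gamma$ the following are equivalent:*

(a) *$E(h)$ misses $D$, that is, $h(x)>\langle x,z\rangle-s$ whenever $\|x\|\le R$;*

(b) *$E(h^*)$ meets $C$, that is, $h^*(y)+R\|y-z\|<s$ for some $y\in Y$.*

PROOF: If $y$ is as in (b) and $\|x\|\le R$, then
$$h(x)\ge\langle x,y\rangle-h^*(y)\ge\langle x,z\rangle-R\|y-z\|-h^*(y)>\langle x,z\rangle-s.$$

If (b) fails, a closed hyperplane separates $C$ from $E(h^*)$. It is not vertical, since $C$ projects onto all of $Y$. Thus there is $(x,r)\in X\times\mathbb R$ such that
$$s-R\|y-z\|\le\langle x,y\rangle-r\le h^*(y)\qquad\text{for all }y\in Y.$$
The left inequality forces $\|x\|\le R$, and at $y=z$ it gives $r\le\langle x,z\rangle-s$. The right inequality and (1) give $h(x)\le r$. So (a) fails. ∎

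Let $N_R(z,s)$ be the set of $h\in\Gamma$ satisfying these conditions. It is $\tau_b^*$-open by (a) and $\tau_J$-open by (b). Taking $y=z$ in (b) shows that
$$f^*(z)<s\quad\Longrightarrow\quad f\in N_R(z,s)\ \text{ for every }R>0.\tag{2}$$

**Theorem 2.1.** *For every normed space $Y$, the topologies $\tau_J$ and $\tau_b^*$ on $\Gamma$ are equal. In particular, $\tau_J=\tau_M^*$ when $Y$ is a Banach space.*

PROOF: Both topologies contain the lower topology, so only the remaining generators need attention.

*The inclusion $\tau_b^*\subset\tau_J$.* Suppose that $E(f)$ misses a bounded weak\* compact set $K$. Choose $R>0$ with $\|x\|\le R$ for all $(x,r)\in K$. By (1), the weak\* open half-spaces
$$\{(x,r):r<\langle x,z\rangle-s\},\qquad f^*(z)<s,$$
cover $K$. Take a finite subcover, given by pairs $(z_i,s_i)$. By (2), $\bigcap_i N_R(z_i,s_i)$ is a $\tau_J$-neighbourhood of $f$. If $h$ belongs to it and $(x,r)\in K$, then for some $i$
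$$r<\langle x,z_i\rangle-s_i<h(x).$$
Hence $E(h)$ misses $K$.

*The inclusion $\tau_J\subset\tau_b^*$.* Suppose that $E(f^*)$ meets an open set $W$. There are then $z$, $s$ and $\varepsilon>0$ such that $f^*(z)<s$ and $(y,s)\in W$ whenever $\|y-z\|<\varepsilon$. Since $f$ is finite somewhere, we can fix $c>0$ so large that $f$ belongs to
$$G=\{h\in\Gamma:\ h(x)<\langle x,z\rangle-s+c\ \text{ for some $x$ with }\|x\|<c\}.$$
This set is open in the lower topology. Put $R=c+c/\varepsilon$. By (2), $G\cap N_R(z,s)$ is a $\tau_b^*$-neighbourhood of $f$. For $h$ in it, take $x$ as in the definition of $G$ and $y$ as in (b). Young's inequality gives
$$R\|y-z\|<s-h^*(y)\le s+h(x)-\langle x,y\rangle<c+c\|y-z\|.\tag{3}$$
Therefore $\|y-z\|<\varepsilon$ and $h^*(y)<s$, so $(y,s)\in E(h^*)\cap W$. ∎

The first two corollaries treat the other choices of test sets in Definition 1.2.

**Corollary 2.1.** *For a normed space $Y$, one has $\tau_J=\tau_M^*$ if and only if every weak\* compact subset of $Y^*$ is bounded.*

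PROOF: Necessity is Proposition 2.1. If the condition holds, projection onto the two factors shows that weak\* compact subsets of $X\times\mathbb R$ are bounded. Then $\tau_M^*=\tau_b^*=\tau_J$. ∎

**Corollary 2.2.** *For every normed space $Y$, one has $\tau_J=\tau_c^*$.*

PROOF: The only compact set used in the second half of the proof of Theorem 2.1 is a disc, so $\tau_J\subset\tau_c^*$.

The inclusion $\tau_c^*\subset\tau_b^*=\tau_J$ follows from the classical fact that a nonempty convex weak\* compact set $K$ is bounded. We recall its proof. Closed balls are weak\* closed, so Baire's theorem in the compact space $K$ gives $p\in K$ and a weak\* neighbourhood $V$ of $0$ such that $K\cap(p+V)$ is bounded. By compactness, $\lambda(K-p)\subset V$ for some $\lambda\in(0,1]$. By convexity, $p+\lambda(K-p)\subset K\cap(p+V)$. Hence $K$ is bounded. ∎

Finally, we recover Beer's topological form of Mosco's theorem.

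**Corollary 2.3.** [4] *If $Y$ is a reflexive Banach space, conjugation is a homeomorphism between the proper lower semicontinuous convex functions on $Y^*$ and those on $Y$, for the Mosco-Beer topologies (defined as in Definition 1.2, with weakly compact test sets).*

PROOF: Each space is the dual of the other, and the weak and weak\* topologies agree. By Theorem 2.1, both Mosco-Beer topologies are Joly topologies. Conjugation is a bijection that exchanges the two families of generators in Definition 1.1. ∎
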